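# Product models for Poisson processes with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ Poisson processes, each with $q$ covariates. The square root of the intensity is modelled as a function of time multiplied by one function of each covariate, every factor ranging over a linear space. For a single covariate, Sart proved that the Hellinger risk is at most of the order of the number of parameters divided by $n$, whatever the design. We show that this fails when $q$ grows, and we compute the loss. For arbitrary spaces of continuous functions on connected domains, containing the constants and of dimensions $d_1+1\ge\dots\ge d_q+1$, the covariates contribute a term of order $1\wedge n^{-1}\sum_j d_j\log(ej)$ to the minimax risk at the least favourable design. We also obtain the sharp constant: for $q$ spaces of dimension $k+1$ and $n\ge kq^2$, this term is equivalent to $kq\log q/(2n)$ as $q\to\infty$. It is attained by an estimator that is robust to misspecification.

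## 1. Introduction

Let $N_1,\dots,N_n$ be independent Poisson processes on a measure space $(\mathbb T,\mu)$. The process $N_i$ comes with a deterministic vector of covariates $x_i=(x_i^1,\dots,x_i^q)$ in $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_q$, and has an unknown integrable intensity $s(\cdot,x_i)$. One may think of the failure times of $n$ machines working under different loads, temperatures, and so on. We call $(x_1,\dots,x_n)$ the design. Following Sart (2015), we set $\nu_n=n^{-1}\sum_i\delta_{x_i}$ and $M=\mu\otimes\nu_n$, and we use the loss

$$H^2(s,\hat s)=\frac12\int\big(\sqrt s-\sqrt{\hat s}\big)^2\,dM .$$

We study the assumption that the covariates act multiplicatively. Let $V_0\subset\mathbb L^2(\mu)$ be a non-zero finite dimensional linear space. For $1\le j\le q$, let $V_j$ be a linear space of functions on $\mathbb X_j$, of dimension $d_j+1$. We number the covariates so that $d_1\ge\dots\ge d_q$, and put

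$$\mathscr F=\big\{(t,x)\mapsto v_0(t)\,v_1(x^1)\cdots v_q(x^q),\ v_j\in V_j\big\},\qquad \mathcal S=\big\{s\ge0,\ \sqrt s\in\mathscr F\big\}.$$

This model has $p=\dim V_0+d$ free parameters, where $d=d_1+\dots+d_q$.

For $q=1$, Lemma 4.1 and Proposition 4.1 of Sart (2015) give a risk of order at most $p/n$, so that a product costs no more than its factors taken separately. The proof uses the fact that time and covariate are independent under $M$. Two covariates need not be independent under $\nu_n$. It is therefore natural to ask whether the costs of the factors still add up when there are many of them.

We prove that they do not. The relevant quantity is

$$\Lambda=\sum_{j=1}^q d_j\log j .$$

Consider the minimax risk at the least favourable design,

$$R_n=\sup_{x_1,\dots,x_n}\ \inf_{\hat s}\ \sup_{s\in\mathcal S}\ \mathbb E\big[H^2(s,\hat s)\big].$$

Suppose that $V_0$ contains a non-zero non-negative function. For *every* choice of spaces $V_1,\dots,V_q$ of continuous functions on connected sets, containing the constants, we show that

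$$\Big|\sqrt{nR_n}-\sqrt{\Lambda/2}\Big|\le C\sqrt p\qquad\text{for all } n\ge qd,\tag{1}$$

with $C$ universal. Each parameter of the $j$-th largest factor thus costs about $(\log j)/(2n)$, whether the spaces are made of polynomials, splines, trigonometric polynomials or nowhere differentiable functions. We also find the order of the risk for all $n$, and we show that the logarithm remains when the expected numbers of events are bounded from above and from below.

The general upper bounds in the literature contain a logarithm of the sample size. This is the case for the composite functions of Baraud and Birgé (2014), which include products of bounded factors. It is also the case for the VC-subgraph classes of Baraud and Chen (2020), whose loss is the Hellinger distance between the laws of the observations. The covering bounds of Zhang and Kileel (2023) for polynomial images involve the ambient dimension, and give a complexity of order $p\log(qn)$ in Poisson regression. Compton et al. (2026) obtained a local entropy bound without logarithm for convex hulls, but $\mathscr F$ is not convex. Low-rank intensities on product domains are studied by Xu et al. (2025).

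We know of no earlier lower bound of larger order than $p/n$ for the present model. The closest phenomena seem to be the superlinear VC dimensions of neural networks (Maass, 1994) and of $k$-fold unions (Eisenstat and Angluin, 2007; Csikós et al., 2019). These concern classes of sets and give no lower bound on $R_n$.

Our upper bound uses the tests of Birgé (2007) and the criterion that defines the $T$-estimators of Birgé (2006). Instead of minimizing this criterion over a net, we take a common point of a family of balls, which yields the constant $1/2$. As in Sart (2015), the estimator is not meant to be computed. The main novelty lies in the lower bounds. A small share of the factors is used to normalize the product, and the design then observes *ratios* $v_j(z)/v_j(y)$ of the other factors. When $y$ and $z$ are close, such a ratio is almost $1$ unless $v_j$ has a zero nearby. A space of dimension $d_j+1$ provides $d_j$ zeros that can be moved independently.

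Section 2 contains the upper bounds and Section 3 the matching lower bounds. Section 4 examines other families of factors and special designs. All proofs are given in Section 5.

We end with some notation. The norm of $\mathbb L^2(M)$ is $\|\cdot\|$, and functions on $\mathbb T\times\mathbb X$ are identified when they agree $M$-almost everywhere. A set is $\eta$-separated if its distinct points are at distance at least $\eta$. We write $|A|$ for the cardinality of $A$, and $\wedge,\vee$ for minimum and maximum. The letters $c$ and $C$ without indices denote positive universal constants whose values may vary. *Poisson regression* is the case where $\mathbb T$ is a single point of mass one.

## 2. A general risk bound

In this section, the design and the spaces $V_j$ are arbitrary. We use the following notion from Birgé (2006).

**Definition 2.1.** A subset $V$ of $\mathbb L^2(M)$ has metric dimension bounded by $D\ge1/2$ if, for each $\eta>0$, there is a set $S$ with two properties. Every point of $V$ is within $\eta$ of a point of $S$, and every ball of radius $r\eta$, $r\ge2$, contains at most $e^{Dr^2}$ points of $S$.

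**Proposition 2.1.** *Let $\eta>0$ and $r\ge2$. If $K$ elements of $\mathscr F$ are $\eta$-separated and lie in a ball of radius $r\eta$, then*

$$\log K\le(1+4/r)\,\Lambda+8pr .$$

*In particular, $\mathscr F$ has metric dimension bounded by $\Lambda+4p$.*

The coefficient of $\Lambda$ tends to $1$ as $r$ grows. This is what allows a sharp constant in the next result.

**Theorem 2.1.** *There is an estimator $\hat s$ such that, for every intensity $s$,*

$$\sqrt{\mathbb E\big[H^2(s,\hat s)\big]}\le\sqrt{\frac{\Lambda}{2n}}+150\sqrt{\frac pn}+7\inf_{f\in\mathcal S}H(s,f).$$

No bound on $s$ or on the factors is required, and $s$ need not belong to the model. If the constant does not matter, the spaces can also be chosen from the data.

**Corollary 2.1.** *For $0\le j\le q$, let $\mathbb V_j$ be an at most countable collection of non-zero finite dimensional spaces, with weights such that $\sum_{V\in\mathbb V_j}e^{-\Delta_j(V)}\le1$. For $\mathbf V\in\prod_j\mathbb V_j$, define $\mathscr F(\mathbf V)$, $p(\mathbf V)$ and $\Lambda(\mathbf V)$ as above, after sorting the dimensions. There is an estimator $\hat s$ such that, for every $s$,*

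$$c\,\mathbb E\big[H^2(s,\hat s)\big]\le\inf_{\mathbf V}\Big\{\inf_{f\in\mathscr F(\mathbf V)}\|\sqrt s-f\|^2+\frac{p(\mathbf V)+\Lambda(\mathbf V)+\sum_j\Delta_j(V_j)}n\Big\}.$$

## 3. Continuous factors

We now show that $\Lambda$ cannot be removed, under the following assumption.

**Assumption 3.1.** The space $V_0$ contains a non-zero non-negative function. For each $j\ge1$, the set $\mathbb X_j$ is a connected topological space, $V_j$ consists of continuous functions and contains the constants, and $d_j\ge1$.

### 3.1. The minimax risk.

**Theorem 3.1.** *Under Assumption 3.1, for all $n\ge qd$,*

$$\sqrt{\Lambda/2}-3\sqrt d\ \le\ \sqrt{nR_n}\ \le\ \sqrt{\Lambda/2}+150\sqrt p .$$

When all the $d_j$ equal $k$, we have $\Lambda=k\log q!$, which gives the following.

**Corollary 3.1.** *Suppose moreover that $q\ge 2$, $d_1=\dots=d_q=k$ and $\dim V_0\le kq$. Then, for all $n\ge kq^2$,*

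$$\Big|\frac{2nR_n}{kq\log q}-1\Big|\le\frac C{\sqrt{\log q}} .$$

The number $\Lambda$ has a geometric meaning. We shall check that

$$\Lambda\le\log\frac{d!}{d_1!\cdots d_q!}\le\big(\sqrt\Lambda+\sqrt d\big)^2.\tag{2}$$

This multinomial coefficient is the degree of the Segre variety $\mathbb P^{d_1}\times\dots\times\mathbb P^{d_q}$ of rank-one tensors. When $\Lambda/p$ is large, $nR_n$ is therefore equivalent to half the logarithm of this degree.

The mechanism is easy to see for affine factors on $\mathbb R$. Let $P(u)=(u-1)\cdots(u-q)$. For small $\varepsilon>0$, choose $y_l$ near $l$ with $P(y_l)=\varepsilon$. Take $q^2$ processes indexed by $(j,l)$, where all the covariates of process $(j,l)$ equal $y_l$ except the $j$-th, which equals $l$. For a permutation $\sigma$, the product $\varepsilon^{-1}\prod_j(x^j-\sigma(j))$ takes at this point the value

$$\frac{l-\sigma(j)}{y_l-\sigma(j)},$$

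which is $0$ if $\sigma(j)=l$ and close to $1$ otherwise. Now scale the intensity so that the non-zero expected counts are slightly below $\log q$. The $q$ processes of intensity zero are then hidden among those that record no event by chance, and each of them adds about $(\log q)/2$ to $nH^2$.

The designs used for Theorem 3.1 are of the same type. They change one covariate at a time around a few base points, like the screening plans of Morris (1991).

### 3.2. Small samples and bounded intensities.

The example above uses many processes, and its intensities vanish at some design points. Neither feature is needed for the order of magnitude, because a product can approximately interpolate more values than it has parameters.

**Proposition 3.1.** *Under Assumption 3.1, let $\varepsilon>0$ and $n\le\lceil(d+\Lambda)/144\rceil$. There is a design such that, for every $\omega\in\{1,2\}^n$, one can find $v_j\in V_j$ with*

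$$\max_{1\le i\le n}\big|v_1(x_i^1)\cdots v_q(x_i^q)-\omega_i\big|\le\varepsilon .$$

Define $\underline R_n$ like $R_n$, with the supremum restricted to those $s\in\mathcal S$ for which $1/4\le\mathbb E[N_i(\mathbb T)]\le9$ for all $i$.

**Theorem 3.2.** *Under Assumption 3.1, for all $n\ge1$,*

$$c\Big(1\wedge\frac{d+\Lambda}n\Big)\le\underline R_n\le R_n\le C\Big(\frac{\dim V_0}n+1\wedge\frac{d+\Lambda}n\Big).$$

*The same holds if some of the $V_j$, $j\ge1$, are spaces of all piecewise polynomials of degree at most $k_j\ge1$ on a finite partition into non-degenerate intervals.*

In Poisson regression the two sides have the same order. With $q$ affine factors, for instance, the worst-case risk tends to $0$ if and only if $n/(q\log q)\to\infty$, although there are only $q+1$ parameters. Together with inequality (3) below, the theorem also shows that the metric dimension in Proposition 2.1 has the right order in this setting when $n\ge d+\Lambda$.

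## 4. Other families of factors and designs

### 4.1. Step functions.

Without continuity, one can say exactly which spaces avoid the logarithm for bounded intensities.

**Proposition 4.1.** *Consider Poisson regression with $V_1=\dots=V_q=V$ and $q\ge2$, where $V$ is any finite dimensional space of functions containing the constants.*

1. *If all the elements of $V$ are constant on the cells of one partition into $m$ sets, then $n\underline R_n\le Cqm$.*
2. *If there is no such finite partition, then $c\,(n\wedge q\log q)\le n\underline R_n\le C(\dim V)\,q\log q$.*

Thus $\sup_n n\underline R_n$ is $O(q)$ for spaces of step functions, and is of order $q\log q$ for all the others.

### 4.2. Linear relative risks.

The next result shows that the factors do not have to vanish or change sign.

**Proposition 4.2.** *Consider Poisson regression on $[0,1]^q$, $q\ge2$, and the intensities*

$$s(x)=\kappa\prod_{j=1}^q(1+\theta_jx^j),\qquad\kappa>0,\ \theta_j>-1,$$

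*such that $1/4\le s(x_i)\le9$ for all $i$. The supremum over designs of the minimax risk on this class lies between $c$ and $C$ times $1\wedge(q\log q/n)$.*

In the proof, the individual factors vary over a wide range, although their product stays bounded on the design. We do not know whether the logarithm persists when each factor must take its values in $[1/2,2]$.

### 4.3. Factorial designs.

Finally, the logarithm is due to the dependence between the covariates.

**Proposition 4.3.** *Assume that $d_q\ge1$. Suppose that the covariates can be split into blocks of size at most $b$, so that $\nu_n$ is the product of its marginals on the blocks. Then some estimator satisfies*

$$\sup_{s\in\mathcal S}\mathbb E\big[H^2(s,\hat s)\big]\le C\,\frac{p\log(eb)}n .$$

For a full factorial design we have $b=1$, and the additivity found by Sart holds for any number of factors.

## 5. Proofs

We use Theorem 2.1 of Sart (2015) in the following form. Let $\mathbb V$ be an at most countable family of subsets $V$ of $\mathbb L^2(M)$, with metric dimensions bounded by $D_V$, and let $\sum_V e^{-\Delta(V)}\le1$. Then some estimator satisfies, for every $s$,

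$$c\,\mathbb E\big[H^2(s,\hat s)\big]\le\inf_{V\in\mathbb V}\Big\{\inf_{f\in V}\|\sqrt s-f\|^2+\frac{D_V+\Delta(V)}n\Big\}.\tag{3}$$

### 5.1. Proofs of Proposition 2.1 and Corollary 2.1.

We bound the rank of an entrywise power of a matrix. This is a classical device, see Alon (2009).

Let $f_1,\dots,f_K$ be the points, with $K\ge2$. Put $m=\lceil4r^2\log K\rceil\le6r^2\log K$ and

$$P_i(f)=\Big(1-\frac{\|f-f_i\|^2}{4r^2\eta^2}\Big)^m .$$

The matrix $(P_i(f_{i'}))$ has unit diagonal, and its other entries lie in $[0,1/K]$. It is strictly diagonally dominant, so $P_1,\dots,P_K$ are linearly independent on $\mathscr F$.

Write $f=v_0\cdots v_q$ and $d_0=\dim V_0-1$. Then $P_i(f)$ is a sum over $0\le k\le2m$ of polynomials that are homogeneous of degree $k$ in the coordinates of each $v_j$. Hence

$$K\le\binom{2m+1}1\prod_{j=0}^q\binom{2m+d_j}{d_j}.$$

For $0<\pi\le1/2$, the inequality $\binom{2m+k}k\pi^k(1-\pi)^{2m}\le1$ gives

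$$\log\binom{2m+k}k\le k\log(1/\pi)+4m\pi .$$

Let $\beta=1/(72r^4)$. We take $\pi=\beta$ for the first binomial coefficient and for $j=0$, and $\pi=\beta j^{-1-1/r}$ for $j\ge1$. These values sum to at most $\beta(3+r)\le3\beta r$, and $12m\beta r\le r^{-1}\log K$. Therefore

$$(1-1/r)\log K\le(1+1/r)\Lambda+p\log(72r^4).$$

For $r\ge2$, we have $(1+1/r)/(1-1/r)\le1+4/r$ and $\log(72r^4)\le4r$. The first assertion follows.

The bound obtained is at most $(\Lambda+4p)r^2$, so a maximal $\eta$-separated subset of $\mathscr F$ meets Definition 2.1. The corollary is (3) applied to the sets $\mathscr F(\mathbf V)$ with the weights $\sum_j\Delta_j(V_j)$. ∎

### 5.2. Proof of Theorem 2.1.

The random measure $\mathcal N=\sum_iN_i\otimes\delta_{x_i}$ is a Poisson process with mean measure $ns\,dM$. The proof uses only this fact and Proposition 2.1. We put $\rho=\sqrt n\,H$.

#### 5.2.1. The tests.

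The following tests are those of Birgé (2007). We include the short proof because the exact exponent matters.

**Lemma 5.1.** *For all intensities $f,g$ and all $\tau\in(0,1/2)$, there is a statistic $T_{f,g}=-T_{g,f}$ such that, whenever $\rho(s,f)\le\tau\rho(f,g)$,*

$$\mathbb P[T_{f,g}\ge0]\le\exp\big[-(1-2\tau)^2\rho^2(f,g)\big].$$

*Proof.* Let $A=(1-\tau)\sqrt f+\tau\sqrt g$ and $B=\tau\sqrt f+(1-\tau)\sqrt g$, with the convention $B/A=1$ where $f=g=0$. Set

$$T_{f,g}=\int\log\frac BA\,d\mathcal N+\frac n2\int(A^2-B^2)\,dM .$$

Then $\log\mathbb E[e^{T_{f,g}}]=n\int\Psi\,dM$, where $\Psi=s(B/A-1)+(A^2-B^2)/2$.

Put $u=\sqrt s-A$ and $\kappa=(1-2\tau)/\tau$, so that $B-A=\kappa(A-\sqrt f)\le\kappa A$. Where $A>0$,

$$\Psi=-\frac{(B-A)^2}2+2u(B-A)+u^2\,\frac{B-A}A\le-\frac{(B-A)^2}2+\kappa\Big[(\sqrt s-\sqrt f)^2-(A-\sqrt f)^2\Big].$$

The last bound also holds where $A=0$. By assumption, the bracket has a non-positive integral. Since $B-A=(1-2\tau)(\sqrt g-\sqrt f)$, Markov's inequality concludes. ∎

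#### 5.2.2. Construction of the estimator.

The next lemma is a special case of the theorem of Kirszbraun (1934). For equal radii it is Jung's inequality.

**Lemma 5.2.** *Let $(a_i)$ be a countable family in a closed convex subset $\mathcal C$ of a Euclidean space. Let $r_i\ge0$ satisfy $\|a_i-a_j\|^2\le r_i^2+r_j^2$ for all $i,j$. Then some $u\in\mathcal C$ satisfies $\|u-a_i\|\le r_i$ for all $i$.*

*Proof.* By compactness, we may assume that the family is finite. Let $u$ range over its convex hull and $w$ over probability vectors. The minimax theorem gives

$$\min_u\max_i\big(\|u-a_i\|^2-r_i^2\big)=\max_w\min_u\sum_iw_i\big(\|u-a_i\|^2-r_i^2\big).$$

The inner minimum equals $\frac12\sum_{i,j}w_iw_j(\|a_i-a_j\|^2-r_i^2-r_j^2)$, which is non-positive. ∎

Let $S$ be a maximal $\sqrt p$-separated subset of $(\mathcal S,\rho)$. By Proposition 2.1, each ball contains finitely many points of $S$. Put $R=\sqrt\Lambda+100\sqrt p$. For $f,g\in S$ with $\rho(f,g)>R$, we use Lemma 5.1 with

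$$\tau=\frac{\rho(f,g)-\sqrt\Lambda}{4\rho(f,g)},$$

and we say that $g$ beats $f$ if $T_{f,g}\ge0$. Let $\Gamma(f)$ be the supremum of $R$ and of the distances $\rho(f,g)$ over the points $g$ that beat $f$.

In every tested pair, at least one point beats the other. Since moreover $\Gamma\ge R\ge\sqrt\Lambda$, we have for all $f,g\in S$

$$\rho^2(f,g)\le\Gamma^2(f)\vee\Gamma^2(g)\le\big(\Gamma^2(f)-\Lambda/2\big)+\big(\Gamma^2(g)-\Lambda/2\big).$$

We apply Lemma 5.2 to the points $\sqrt f$ with $\Gamma(f)<\infty$, in the cone of non-negative elements of the linear span of $\mathscr F$. This gives $\hat s\ge0$ such that

$$\rho^2(\hat s,f)\le\Gamma^2(f)-\Lambda/2\qquad\text{for all } f\in S.\tag{4}$$

To obtain a measurable choice, we take the solution for which $\|\sqrt{\hat s}\|$ is smallest.

#### 5.2.3. The risk bound.

Let $f_0$ be a point of $S$ closest to $s$. Set

$$b=\rho(s,f_0)\le\rho(s,\mathcal S)+\sqrt p,\qquad W=\Gamma(f_0)-\sqrt\Lambda,\qquad\alpha=\sqrt{\Lambda/p}.$$

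By (4), $\rho^2(\hat s,f_0)\le\Lambda/2+2\sqrt\Lambda\,W+W^2$. Hence

$$\rho(s,\hat s)\le b+\sqrt{\Lambda/2}+\sqrt2\,W.\tag{5}$$

Let $y_0=(100\sqrt p)\vee(4b)$ and $w\ge y_0/\sqrt p$. Consider the points $g\in S$ such that

$$\alpha+w<\rho(f_0,g)/\sqrt p\le\alpha+w+1 .$$

Proposition 2.1 with $r=\alpha+w+1\ge\alpha$ shows that there are at most $\exp[p(\alpha^2+12r)]$ of them. For each of them, $\tau\rho(f_0,g)\ge b$. By Lemma 5.1, each therefore beats $f_0$ with probability at most $\exp[-p(\alpha+w/2)^2]$. Since $w\ge100$,

$$\alpha^2+12r-(\alpha+w/2)^2=\alpha(12-w)+12(w+1)-w^2/4\le-w^2/8 .$$

Summing over $w,w+1,w+2,\dots$ gives $\mathbb P[W>y]\le2e^{-y^2/8}$ for all $y\ge y_0$. Thus $\mathbb E[W^2]\le y_0^2+1$. As $y_0\le4\rho(s,\mathcal S)+100\sqrt p$, inequality (5) yields

$$\sqrt{\mathbb E[\rho^2(s,\hat s)]}\le\sqrt{\Lambda/2}+(1+4\sqrt2)\,\rho(s,\mathcal S)+(1+101\sqrt2)\sqrt p .$$

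This proves the theorem. ∎

### 5.3. Construction of the designs.

#### 5.3.1. Moving the zeros of a factor.

**Definition 5.1.** Let $m\ge1$ and $\gamma\in\{0,2\}$. A set $V$ of real functions on a set $\mathbb Y$ is *$(m,\gamma)$-flexible* if the following two conditions hold.

(a) There are $a_0,\dots,a_m\in\mathbb Y$ such that, for all $c_1,\dots,c_m\in\mathbb R$, some $v\in V$ satisfies $v(a_0)=1$ and $v(a_k)=c_k$ for $1\le k\le m$.

(b) For all $L\ge1$ and $\varepsilon\in(0,1/2]$, there are points $y_{k,l},z_{k,l}\in\mathbb Y$, $1\le k\le m$, $0\le l\le L$, with the following property. For each $\lambda\in\{0,\dots,L\}^m$, some $v\in V$ equals $1$ at $y_{1,0}$, vanishes at no $y_{k,l}$, and has non-negative ratios $v(z_{k,l})/v(y_{k,l})$. These ratios are within $\varepsilon$ of $\gamma$ when $l=\lambda_k$, and within $\varepsilon$ of $1$ otherwise.

**Lemma 5.3.** *Let $V$ be a linear space of continuous functions on a connected space, containing the constants, of dimension $m+1\ge2$. Then $V$ is $(m,0)$-flexible and $(m,2)$-flexible.*

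*Proof.* We replace each point by its evaluation functional, and view the elements of $V$ as linear forms on the dual space $V^*$. The set $X$ of evaluation functionals is connected, spans $V^*$, and lies in the affine hyperplane $\{\xi,\ \xi(1)=1\}$. It contains a basis of $V^*$, which gives (a). It has no isolated point, since it is connected and is not a singleton.

*Step 1: good sets.* For $U\subset X$, let $E(U)$ be its linear span. We call a non-empty open subset $U$ of $X$ *good* if all its non-empty open subsets span $E(U)$. By minimizing the dimension of the span, we see that every non-empty open set contains a good one. The union of the good sets is thus dense in $X$.

A good set $U$ contains two points, so $\dim E(U)\ge2$. A proper subspace of $E(U)$ meets $U$ in a relatively closed set with empty interior. Therefore,

$$\text{the points of $U$ outside finitely many given proper subspaces of $E(U)$ are dense in $U$.}\tag{6}$$

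*Step 2: choice of $m$ good sets.* This is the submodularity argument behind the Dilworth truncation of a matroid, see Lovász (1977). Let $U_1,\dots,U_{m'}$ be a sequence of good sets, repetitions allowed, of maximal length subject to

$$\dim E_I\ge|I|+1\quad\text{for all non-empty } I\subset\{1,\dots,m'\},\qquad\text{where } E_I=\sum_{i\in I}E(U_i).\tag{7}$$

Clearly $m'\le m$, and we claim that $m'=m$. Call a non-empty $I$ *tight* if equality holds in (7).

Appending any good set $U$ to the sequence violates (7). As $\dim E(U)\ge2$, there is then a non-empty $I$ with $\dim(E_I+E(U))\le|I|+1$. This $I$ is tight, and $U\subset E_I$. The finitely many spaces $E_I$ with $I$ tight thus cover all the good sets. By density, they cover $X$.

Let $I$ and $J$ be tight, with $E_I\cap E_J\ne\{0\}$. Whether or not $I\cap J$ is empty, we have $\dim(E_I\cap E_J)\ge|I\cap J|+1$. Hence $\dim E_{I\cup J}\le|I\cup J|+1$, and $I\cup J$ is tight.

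It follows that the sets $X\cap E_I$, for $I$ maximal among tight sets, are disjoint closed sets that cover $X$. By connectedness, one of them equals $X$. For this $I$ we get $|I|+1=\dim E_I=m+1$, which proves the claim.

*Step 3: choice of the points.* By the theorem of Rado (1942), finitely many subspaces admit linearly independent representatives as soon as any $t$ of them span a space of dimension at least $t$. By (7), this applies to $E(U_1),\dots,E(U_m),E(U_k)$ for each $k$.

Regard the $z_{k,l}$ as variables in $E(U_k)$. For each $\lambda$ and each $(k,l)$ with $l\ne\lambda_k$,

$$\det(z_{1,\lambda_1},\dots,z_{m,\lambda_m},z_{k,l})$$

is then a non-zero multilinear form in $m+1$ distinct variables. We assign values $z_{k,l}\in U_k$ one at a time, keeping all these forms non-zero. This is possible by (6), since each form excludes at most a proper subspace at each step.

The linear form $u_\lambda=\det(z_{1,\lambda_1},\dots,z_{m,\lambda_m},\cdot)$ now vanishes at $z_{k,l}$ exactly when $l=\lambda_k$. In particular, it is not identically zero on any $E(U_k)$. By (6) again, we may choose $y_{k,l}\in U_k$, as close to $z_{k,l}$ as we wish, at which no $u_\lambda$ vanishes.

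For $g\in[\gamma,\gamma+\varepsilon]$, let

$$v_{\lambda,g}=\det\Big(\frac{z_{1,\lambda_1}-g\,y_{1,\lambda_1}}{1-g},\dots,\frac{z_{m,\lambda_m}-g\,y_{m,\lambda_m}}{1-g},\ \cdot\Big).$$

By construction, $v_{\lambda,g}(z_{k,\lambda_k})=g\,v_{\lambda,g}(y_{k,\lambda_k})$. As the $y_{k,l}$ tend to the $z_{k,l}$, the form $v_{\lambda,g}$ tends to $u_\lambda$, uniformly in $g$. We can therefore fix the $y_{k,l}$ so that all the ratios with $l\ne\lambda_k$ are within $\varepsilon$ of $1$, for every $\lambda$ and $g$.

Finally, $(1-g)^mv_{\lambda,g}(y_{k,l})$ is a polynomial in $g$ whose value at $0$ is $u_\lambda(y_{k,l})\ne0$. We choose $g\in[\gamma,\gamma+\varepsilon]$ outside the roots of these polynomials, and take $v=v_{\lambda,g}/v_{\lambda,g}(y_{1,0})$. ∎

#### 5.3.2. Normalization of the product.

Fix an integer $h\ge2$. For $1\le k\le d_1$, put

$$q_k=|\{j\ge1,\ d_j\ge k\}|,\qquad L_k=\lceil q_k/h\rceil,\qquad J_k=\{1\le j\le q_k,\ j\not\equiv1\bmod h\}.$$

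Then

$$\sum_kq_k=d,\qquad\sum_k\log q_k!=\Lambda,\qquad|J_k|=q_k-L_k\ge(1-1/h)(q_k-1).\tag{8}$$

**Lemma 5.4.** *Suppose that each $V_j$, $1\le j\le q$, is a $(d_j,\gamma)$-flexible set, and let $\varepsilon>0$. There are points $x_\circ$ and $x(k,l,B)$ of $\mathbb X$, indexed by $1\le k\le d_1$, $1\le l\le L_k$ and $B\subset J_k$, with the following property. For all numbers $c_{k,l}\ge0$ and all $\lambda_{j,k}\in\{0,\dots,L_k\}$, $j\in J_k$, some product $f=v_1\cdots v_q$ is non-negative at these points and satisfies*

$$f(x_\circ)=1,\qquad\Big|f\big(x(k,l,B)\big)-c_{k,l}\,\gamma^{|\{j\in B,\ \lambda_{j,k}=l\}|}\Big|\le\varepsilon\,c_{k,l},$$

*with the convention $0^0=1$.*

*Proof.* Let $j_l=1+(l-1)h$, so that $l\le L_k$ if and only if $j_l\le q_k$. For the indices $j_l$ we use property (a), which provides points $a^j_k$. For the other indices we use (b), with $L=L_1$ and a small $\varepsilon'$, which provides points $y^j_{k,l}$ and $z^j_{k,l}$.

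The $j$-th coordinate of $x_\circ$ is $a^j_0$ in the first case and $y^j_{1,0}$ in the second. The point $x(k,l,B)$ is obtained from $x_\circ$ by three changes:

- coordinate $j_l$ becomes $a^{j_l}_k$;
- each coordinate $j\in B$ becomes $z^j_{k,l}$;
- each coordinate $j\in J_k\setminus B$ becomes $y^j_{k,l}$.

For $j\not\equiv1\bmod h$, let $v_j$ be given by (b) for the vector $(\lambda_{j,k})_{k\le d_j}$. The numbers $G_{k,l}=\prod_{j\in J_k}v_j(y^j_{k,l})$ are non-zero. By (a), we can choose $v_{j_l}$ equal to $1$ at $a_0^{j_l}$, and equal to $c_{k,l}/G_{k,l}$ at $a_k^{j_l}$ for all $k\le d_{j_l}$. Then $f(x_\circ)=1$ and

$$f\big(x(k,l,B)\big)=c_{k,l}\prod_{j\in B}\frac{v_j(z^j_{k,l})}{v_j(y^j_{k,l})}.$$

The conclusion follows for $\varepsilon'$ small enough. ∎

#### 5.3.3. Reduction to a Bayes risk.

Let $\mathbf a=(a_\omega)_{\omega\in\Omega}$ be a finite family in $[0,\infty)^n$, and let $|\cdot|_2$ be the Euclidean norm. Suppose that $\omega$ is uniform on $\Omega$ and that we observe independent Poisson variables with means $a_{\omega,i}^2$. We denote by $\mathcal B(\mathbf a)$ the Bayes risk for estimating $a_\omega$ with the loss $\frac12|\cdot|_2^2$.

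**Lemma 5.5.** *Suppose that $V_0$ contains a non-zero non-negative function. Suppose also that, for each $\varepsilon>0$, there are a design and products $f_\omega=v_1\cdots v_q$ such that $f_\omega(x_i)\ge0$ and $|f_\omega(x_i)-a_{\omega,i}|\le\varepsilon$ for all $\omega$ and $i$. Then $nR_n\ge\mathcal B(\mathbf a)$. If all the $a_{\omega,i}$ lie in $[1,2]$, then also $n\underline R_n\ge\mathcal B(\mathbf a)$.*

*Proof.* Take $v_0\ge0$ of norm one, and put the uniform prior on the intensities $s_\omega=(v_0f_\omega)^2$. The posterior depends only on the counts $N_i(\mathbb T)$. Projecting $\sqrt{\hat s(\cdot,x_i)}$ on the line spanned by $v_0$ does not increase the loss. Hence $nR_n\ge\mathcal B(\mathbf a')$, where $a'_{\omega,i}=f_\omega(x_i)$.

Let $P_\omega$ be the law of the Poisson variables in the definition of $\mathcal B(\mathbf a)$. The Bayes estimator is the posterior mean, so

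$$\mathcal B(\mathbf a)=\frac1{4|\Omega|}\sum_{Y\in\mathbb N^n}\ \sum_{\omega,\omega'}\frac{P_\omega(Y)P_{\omega'}(Y)}{\sum_{\omega''}P_{\omega''}(Y)}\,|a_\omega-a_{\omega'}|_2^2,$$

with $0/0=0$. Each term is non-negative and continuous in $\mathbf a$. By Fatou's lemma, $\mathcal B$ is lower semicontinuous, and we may let $\varepsilon$ tend to $0$. For the last assertion, note that the expected counts lie in $[1/4,9]$ when $\varepsilon\le1/2$. ∎

### 5.4. Proof of Theorem 3.1.

The upper bound is Theorem 2.1. For the lower bound, we first solve a Poisson analogue of the problem of locating a single spike (compare Donoho et al., 1992).

Among $L$ independent Poisson variables, one chosen uniformly has mean $0$, and the others have mean $m$. The posterior is uniform on the $Z+1$ variables that equal zero, where $Z$ is binomial with parameters $L-1$ and $e^{-m}$. Since $\mathbb E[1/(Z+1)]\le e^m/L$, the Bayes risk is

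$$\frac m2\,\mathbb E\Big[1-\frac1{Z+1}\Big]\ge\frac m2\Big(1-\frac{e^m}L\Big).\tag{9}$$

We may assume that $\Lambda\ge18d$, since otherwise there is nothing to prove. We apply Lemmas 5.3 and 5.4 with

$$\gamma=0,\qquad h=\big\lceil\sqrt{\Lambda/d}\,\big\rceil,\qquad c_{k,l}^2=m_k=(1-1/h)\log L_k .$$

The design consists of the points $x(k,l,\{j\})$ with $j\in J_k$. There are at most $\sum_kq_k^2\le qd$ of them, and we complete the design with copies of $x_\circ$.

Let the $\lambda_{j,k}$ be independent and uniform on $\{1,\dots,L_k\}$. As $\varepsilon\to0$, the value of the product at $x(k,l,\{j\})$ tends to $\sqrt{m_k}\,\mathbf 1\{\lambda_{j,k}\ne l\}$. The limiting problem thus consists of independent copies of the one above, one for each pair $(j,k)$. By Lemma 5.5 and (9),

$$2nR_n\ge\sum_k|J_k|\,m_k\big(1-L_k^{-1/h}\big).$$

We have $m_kL_k^{-1/h}\le h/e$, $\log L_k\ge\log q_k-\log h$ and $\log h\le h/e$. Hence

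$$m_k\big(1-L_k^{-1/h}\big)\ge(1-1/h)\log q_k-h .$$

Using (8) and $(q_k-1)\log q_k\ge\log q_k!$, we obtain

$$2nR_n\ge(1-2/h)\Lambda-hd\ge\Lambda-3.5\sqrt{d\Lambda}\ge\big(\sqrt\Lambda-3.5\sqrt d\big)^2 .$$

This proves the theorem.

It remains to check (2). The multinomial coefficient counts the words in which each letter $j$ occurs $d_j$ times. Concatenating a permutation of $\{1,\dots,q_k\}$ for each $k$ produces $e^\Lambda$ such words, which gives the first inequality. The coefficient is also at most $\prod_j\pi_j^{-d_j}$ whenever $\pi_j>0$ and $\sum_j\pi_j\le1$. With $\pi_j=j^{-1-\delta}/(1+1/\delta)$, its logarithm is at most $(1+\delta)\Lambda+d/\delta$. Optimizing over $\delta>0$ gives the second inequality. ∎

### 5.5. Proofs of Proposition 3.1 and Theorem 3.2.

The next lemma uses the small intersections of graphs of low-degree polynomials, as in Nisan and Wigderson (1994).

**Lemma 5.6.** *Let $b\ge1$ and let $J$ be a set with $4^b$ elements. There are maps $\chi_l:J\to\{0,1\}^b$, $1\le l\le4^{b-1}$, such that for every choice of $\omega_l\in\{0,1\}^b$ one can find distinct elements $j(l)\in J$ with $\chi_l(j(l))=\omega_l$.*

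*Proof.* Identify $\{0,1\}^b$ with the field $\mathbb K$ with $Q=2^b$ elements, and $J$ with $\mathbb K^2$. Choose distinct pairs $(\alpha_l,\beta_l)\in\mathbb K^2$ and set $\chi_l(u,w)=w-\alpha_lu^2-\beta_lu$.

The sets $\chi_l^{-1}(\omega_l)$ have $Q$ elements each, and two of them share at most two elements. By the Cauchy–Schwarz inequality, the union of any $t\le Q^2/4$ of them has cardinality at least

$$\frac{(tQ)^2}{tQ+2t(t-1)}\ge\frac{tQ^2}{Q+Q^2/2}\ge t .$$

Hall's marriage theorem then provides distinct representatives. ∎

We apply Lemmas 5.3 and 5.4 with $\gamma=2$ and $h=2$, so that $|J_k|=\lfloor q_k/2\rfloor\le L_k$. For each $k$, we select $n_k$ points at which any values in $\{1,2\}$ can be approximated.

If $q_k\le7$, we take the single point $x(k,1,\emptyset)$ and let $c_{k,1}\in\{1,2\}$. Here $n_k=1$.

If $q_k\ge8$, let $b\ge1$ be the largest integer with $4^b\le|J_k|$, and apply Lemma 5.6 to a subset $J$ of $J_k$. We take $c_{k,l}=1$ and the $n_k=b\,4^{b-1}$ points

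$$x(k,l,B_{l,i}),\qquad B_{l,i}=\{j\in J,\ \chi_l(j)_i=1\},\qquad1\le l\le4^{b-1},\ 1\le i\le b .$$

Given $(\omega_l)$, we put $\lambda_{j(l),k}=l$, and $\lambda_{j,k}=0$ for the remaining indices $j\in J_k$. The value of the product at $x(k,l,B_{l,i})$ is then within $\varepsilon$ of $2^{\omega_{l,i}}$. Since $q_k<2\cdot4^{b+1}$, we have $4^{b-1}>q_k/32$ and $\log(eq_k)\le4.5\,b$.

In both cases $n_k\ge q_k\log(eq_k)/144$. The choices made for different values of $k$ do not interfere. By (8), the total number of points is

$$n_*=\sum_kn_k\ge(d+\Lambda)/144 .$$

This proves Proposition 3.1.

For the lower bound of Theorem 3.2, we keep $n\wedge n_*$ of these points and complete the design with copies of $x_\circ$. The limiting Bayes problem consists of $n\wedge n_*$ independent choices between the Poisson laws of means $1$ and $4$. Each has the same positive Bayes risk, so Lemma 5.5 gives

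$$n\underline R_n\ge c\,\big(n\wedge(d+\Lambda)\big).\tag{10}$$

The only property of the factors used to derive (10) is $(d_j,2)$-flexibility.

A space $V$ of piecewise polynomials on $K$ intervals is the direct sum of $K$ spaces with disjoint domains, to each of which Lemma 5.3 applies. It is therefore $(\dim V-K,2)$-flexible, and $\dim V-K\ge(\dim V)/2$. Hence (10) remains true for such spaces, with $c/2$ in place of $c$.

For the upper bound, we apply Theorem 2.1 either to $\mathscr F$, or to the larger model of products of an element of $V_0$ and an arbitrary function on the design. For the latter, $\Lambda=0$ and $p\le\dim V_0+n$. ∎

### 5.6. Proof of Proposition 4.1.

In the first case, $\log\sqrt s=\sum_j\log|v_j|$ lies, on the design, in a fixed linear space of dimension at most $qm$. On $[1/2,3]$ we have $|u-u'|/3\le|\log u-\log u'|\le2|u-u'|$. By comparing volumes, an $\eta$-separated family of admissible functions $\sqrt s$ in a ball of radius $r\eta$ has at most $(1+24r)^{qm}$ elements. The metric dimension is thus at most $Cqm$, and (3) applies.

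In the second case, the upper bound follows from Theorem 2.1. For the lower bound, we group the covariates into $\lfloor q/2\rfloor$ pairs, and take the remaining factor, if any, equal to $1$. In view of (10), it suffices to show that the set of functions $(x,x')\mapsto v(x)v'(x')$, with $v,v'\in V$, is $(1,2)$-flexible. Property (a) is obtained with $v'=1$.

There are infinitely many distinct evaluation functionals on $V$. We can therefore find points $e_*,e_0,\dots,e_L$ and a function $w\in V$ taking distinct values at them. Set

$$y_{1,l}=(e_l,e_*),\qquad z_{1,l}=(e_*,e_l),\qquad v=w-w(e_\lambda)+\delta,\qquad v'=w-w(e_\lambda)+2\delta .$$

As $\delta\to0$, the ratio $v(e_*)v'(e_l)/\big(v(e_l)v'(e_*)\big)$ tends to $2$ if $l=\lambda$, and to $1$ otherwise. After rescaling, this is property (b). ∎

### 5.7. Proof of Proposition 4.2.

We again group the covariates into pairs, and consider the functions $\kappa(1+\theta x)(1+\theta'x')$. Let $\zeta=3+2\sqrt2$, so that $\zeta+1/\zeta=6$. For $K\ge6$, set

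$$y_{1,l}=K^{-l-1}(1,1),\qquad z_{1,l}=K^{-l-1}(\zeta,1/\zeta),\qquad\theta=\theta'=K^{\lambda+1}.$$

The ratio in Definition 5.1 equals $1+4u/(1+u)^2$ with $u=K^{\lambda-l}$. It is $2$ for $l=\lambda$, and otherwise tends to $1$ as $K\to\infty$. Hence (b) holds with $\gamma=2$.

Property (a) holds for positive values, with $a_0=(0,0)$ and $a_1=(1,0)$. Only positive values are needed in Section 5.5, because here all the $c_{k,l}$ and $G_{k,l}$ are positive. The proof of (10) therefore applies with $s=f$ in place of $s=f^2$, the two Poisson means being now $1$ and $2$. This gives the lower bound.

For the upper bound, note that the intensities themselves belong to a product model with affine factors. On $[1/4,9]$ we have $|u-u'|/6\le|\sqrt u-\sqrt{u'}|\le|u-u'|$. Proposition 2.1, used with $12r$ in place of $r$, shows that their square roots form a set of metric dimension at most $Cq\log q$. We conclude by (3), or by using the constant estimator $1$ when $n\le q\log q$. ∎

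### 5.8. Proof of Proposition 4.3.

We count time as an additional block, numbered $0$, so that $M$ is the product of its marginals $M_i$ on the blocks. Let $s\in\mathcal S$ be non-zero. A non-zero non-negative product of independent factors has factors of constant sign. We may thus write $\sqrt s=\kappa\prod_ig_i$, where $g_i\ge0$ has norm one in $\mathbb L^2(M_i)$ and belongs to the product model of block $i$. The case $s=0$ corresponds to $\kappa=0$.

The projection of $\mathcal N$ on block $i$ is a Poisson process with mean measure $n\kappa^2g_i^2\,dM_i$. Theorem 2.1 applied to these processes gives estimators $\hat f_i\ge0$ with

$$\sum_i\mathbb E\|\hat f_i-\kappa g_i\|^2\le C\,\frac{p\log(eb)}n .$$

Put $\hat\kappa=\|\hat f_0\|$ and $\hat g_i=\hat f_i/\|\hat f_i\|$, taking any non-negative unit vector if $\hat f_i=0$. Then

$$|\hat\kappa-\kappa|\le\|\hat f_0-\kappa g_0\|,\qquad\kappa\|\hat g_i-g_i\|\le2\|\hat f_i-\kappa g_i\|.$$

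The inner products $\langle\hat g_i,g_i\rangle$ lie in $[0,1]$, so

$$\Big\|\prod_i\hat g_i-\prod_ig_i\Big\|^2=2\Big(1-\prod_i\langle\hat g_i,g_i\rangle\Big)\le\sum_i\|\hat g_i-g_i\|^2 .$$

The estimator $\hat s=(\hat\kappa\prod_i\hat g_i)^2$ therefore has the announced risk. ∎
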